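# The Optimality of TD(λ) on Nearly Markov Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Prediction, temporal differences, eligibility traces, non-Markov processes, minimax estimation

**Abstract.** Sutton (1988) introduced the TD(λ) procedures and proved that, on a Markov process, fully trained TD(0) makes the maximum-likelihood predictions. Intermediate values of λ have had no comparable justification. This article supplies one. We measure the failure of the Markov property by $J$, the information between past and future given the present, totaled over a sequence. For training sets of $n$ sequences and processes with $2nJ\le r$, we find the exact asymptotic worst-case error of TD(λ). We prove that the choice $\lambda=r/(1+r)$ comes within a factor $25/16$ of the best that any learning procedure can do. Neither the choice nor the factor depends on the number of states, the transition probabilities, or the lengths of the sequences. TD(0) and supervised learning can both miss the optimum by an arbitrarily large factor. We also prove that every TD(λ) is asymptotically Bayes-optimal, with no loss of constant, for an explicit prior on non-Markov processes.

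## 1. Introduction

This article asks how far a learner should trust its own description of the world's state. A weather report, a patient's chart, and a list of board features each summarize a history, and each leaves something out. If nothing relevant is left out, the observed process is Markov. All the experience that follows an observation can then be pooled, however the observation was reached. If much is left out, pooling misleads, and only final outcomes can be trusted. Most problems lie between these cases.

Sutton's (1988) TD(λ) procedures span the same range. He showed that TD(1) is the Widrow-Hoff supervised-learning rule, and that TD(0), under repeated presentations, reaches the maximum-likelihood predictions for a Markov process. He also gave a non-Markov example in which TD methods go wrong. Since then, intermediate values of λ have usually been defended as a compromise between bias and variance. That defense does not explain why this compromise should be preferred to the many others one could devise. Nor does it say what property of the world λ should reflect.

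We answer both questions. The relevant property is the amount of information that passes from past to future without going through the observed state. We call it the *leak*. If $n$ sequences are available and the leak is at most $J$ nats per sequence, we set

$$\frac{\lambda}{1-\lambda}=2nJ .$$

We prove that the worst-case squared error of TD(λ) is then at most $25/16$ times that of any other procedure. The competitor may fit higher-order or hidden-state models, test the Markov hypothesis, and compute without limit. To our knowledge, this is the first theorem to show that an intermediate λ is nearly optimal among all procedures in the neighborhood of every absorbing chain.

The result comes from a match between two calculations. Departures from the Markov property split into orthogonal effects, of which the $k$th is a dependence that reaches across $k$ observations. The leak charges for this effect in proportion to $k$. TD(λ), without ever representing the effect, multiplies the evidence for it by $\lambda^k$.

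Like Sutton's optimality theorem, our results concern fully trained procedures with one adjustable prediction per state. They are asymptotic in $n$, with $J$ of order $1/n$. This is the scale at which bias and sampling error are comparable.

Section 2 sets up the problem and derives an identity for TD(λ). Section 3 works two examples, and Section 4 proves the error formula and the optimality theorems. Section 5 treats discounting and shows that neither the exponential trace nor its free parameter can be dropped without cost. Section 6 discusses earlier research.

## 2. Prediction without the Markov assumption

### 2.1 Processes and procedures

Let $N$ and $T$ be finite sets of nonterminal and terminal observations. We call them states, although they need not be Markov. A *sequence* is $\omega=(q_1,\dots,q_m,q_{m+1})$, with $m\ge1$, $q_1,\dots,q_m\in N$ and $q_{m+1}\in T$. Its outcome is $z=z(q_{m+1})$, for a fixed real function $z$ on $T$. We prefix every sequence with a start symbol $q_0=\circ$.

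A *process* $P$ is any probability distribution on sequences with finite mean length. A training set consists of $n$ independent sequences from $P$.

Let $d_i(P)$ be the expected number of visits to $i$. The *ideal predictions* are

$$V_P(i)=\frac1{d_i(P)}\,E_P\sum_{t=1}^m 1\{q_t=i\}\,z .\tag{1}$$

They minimize $E_P\sum_t(z-w(q_t))^2$ over all $w$, and for a Markov process they are the usual expected outcomes. Every prediction function is extended to $T$ by setting it equal to $z$ there.

Fix $c\in\mathbb R^N$. The quantity to be learned is $\theta(P)=\sum_{i\in N}c_iV_P(i)$, for example one prediction or the difference between two. A *procedure* $\hat\theta$ is any rule, possibly randomized, that gives an estimate $\hat\theta_n$ from each training set. Its *scaled error* is

$$\mathcal E_n(\hat\theta,P)=n\,E\big(\hat\theta_n-\theta(P)\big)^2 .$$

Let $x_t$ be the unit basis vector of $q_t$, with $x_{m+1}=0$, and let $e_t=\sum_{s=1}^t\lambda^{t-s}x_s$. The *fully trained* TD(λ) predictions $w^\lambda$ are those that a presentation of the training set leaves unchanged:

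$$\sum_{\text{sequences}}\ \sum_{t=1}^m\big(w^\lambda(q_{t+1})-w^\lambda(q_t)\big)e_t=0 .\tag{2}$$

Equivalently, $w^\lambda(i)$ is the average, over all visits $q_u=i$, of

$$(1-\lambda)\sum_{j=1}^{m-u}\lambda^{j-1}w^\lambda(q_{u+j})+\lambda^{m-u}z .$$

These are the expected-outcome equations of an absorbing chain on the visited states. Their solution is therefore unique and lies between the least and greatest outcomes. Unvisited states are given any fixed prediction in that range.

We will also average over λ. For a distribution $\rho$ on $[0,1]$, let TD(ρ) be the procedure $\int c^Tw^\lambda\,\rho(d\lambda)$. Write $\rho_k=\int\lambda^k\rho(d\lambda)$, with $\rho_0=1$. Ordinary TD(λ) is the case $\rho_k=\lambda^k$.

### 2.2 The leak of a process

A *marked sequence* is a pair $(\omega,u)$ with $1\le u\le m$. We identify it with the triple formed by its past $a=(q_0,\dots,q_{u-1})$, its present $i=q_u$, and its future $b=(q_{u+1},\dots,q_{m+1})$.

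Give each marked sequence the weight $\nu_P(\omega,u)=P(\omega)$, so that those with present $i$ have total weight $d_i(P)$. Making past and future independent given the present produces a second measure,

$$\tilde\nu_P(a,i,b)=\frac{\nu_P(a,i,\cdot)\,\nu_P(\cdot,i,b)}{d_i(P)},$$

where a dot denotes summation. The *leak* of $P$ is

$$J(P)=\sum\nu_P\log\frac{\nu_P}{\tilde\nu_P}=\sum_{i\in N}d_i(P)\,I(\text{past};\text{future}\mid\text{present}=i).\tag{3}$$

It vanishes exactly when $P$ is a time-homogeneous Markov chain.

Fix an absorbing Markov chain $P_0$ in which every nonterminal state can be visited, and fix $r>0$. Processes $P_1,P_2,\dots$ form an *$r$-family* if

1. $P_n(\omega)\to P_0(\omega)$ for every $\omega$;
2. $\sup_nE_{P_n}m^p<\infty$ for every $p$; and
3. $\limsup_n 2nJ(P_n)\le r$.

No rate is imposed in the first condition, and the $P_n$ may have memory of unbounded length. The *worst-case error* of a procedure near $P_0$ is

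$$W_r(\hat\theta)=\sup_{r\text{-families}}\ \limsup_{n\to\infty}\ \mathcal E_n(\hat\theta,P_n).\tag{4}$$

We abbreviate $E_{P_n},V_{P_n},\nu_{P_n},\tilde\nu_{P_n}$ to $E_n,V_n,\nu_n,\tilde\nu_n$, including for $n=0$.

### 2.3 Forward and backward temporal differences

Let $P_0$ have transition probabilities $p_{ij}$ and starting probabilities $p_{\circ i}$. Let $Q$ be its transition matrix on $N$, and put $G=(I-Q)^{-1}$, $V=V_0$, $d_i=d_i(P_0)$ and $D=\operatorname{diag}(d_i)$.

With $d_\circ=1$, define $p^*_{ij}=d_jp_{ji}/d_i$ for $i\in N$ and $j\in N\cup\{\circ\}$. These are the transition probabilities of the reversed chain. For any mark $u$, cancellation gives

$$P_0(\omega)=d_{q_u}\prod_{s=1}^up^*_{q_sq_{s-1}}\prod_{t=u}^mp_{q_tq_{t+1}} .\tag{5}$$

Thus, under $\nu_0$ and given the present, the future follows $p$, and the past, read backward, independently follows $p^*$.

Put $f(i)=c_i/d_i$, $y(i)=[c^TG]_i/d_i$ and $y(\circ)=0$. Define the *forward* and *backward differences*

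$$\delta_t=V(q_{t+1})-V(q_t),\qquad \beta_s=f(q_s)+y(q_{s-1})-y(q_s)\qquad(1\le s,t\le m),$$

and set both to zero outside this range. Each has mean zero in its own direction of time:

$$\sum_jp_{ij}\big(V(j)-V(i)\big)=0,\qquad\sum_jp^*_{ij}\big(f(i)+y(j)-y(i)\big)=0 .\tag{6}$$

The second equation is the $i$th component of $c^T+c^TGQ-c^TG=0$, divided by $d_i$.

The matrix that governs (2) is

$$A_\lambda=E_0\sum_te_t(x_t-x_{t+1})^T=\sum_{k\ge0}\lambda^kDQ^k(I-Q)=D(I-\lambda Q)^{-1}(I-Q).$$

Since $I-\lambda Q=\lambda(I-Q)+(1-\lambda)I$, its inverse is

$$A_\lambda^{-1}=\big(\lambda I+(1-\lambda)G\big)D^{-1}.\tag{7}$$

Consequently

$$c^TA_\lambda^{-1}e_t=\sum_{s=1}^t\lambda^{t-s}\big(\lambda f(q_s)+(1-\lambda)y(q_s)\big)=y(q_t)+\sum_{s=1}^t\lambda^{t-s+1}\beta_s .$$

Multiply by $\delta_t$, sum over $t$, and collect powers of λ. The coefficients are

$$\psi_0=\sum_{t=1}^my(q_t)\delta_t,\qquad\psi_k=\sum_{t=k}^m\beta_{t-k+1}\delta_t\quad(k\ge1).\tag{8}$$

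This establishes our first result.

**Theorem 1** *For every sequence and every $\lambda\in[0,1]$,*
$$c^TA_\lambda^{-1}\sum_t\delta_te_t=\sum_{k\ge0}\lambda^k\psi_k .$$
*The identity remains true if the $\delta_t$ are replaced on both sides by arbitrary numbers.*

We will see that the left side is one sequence's first-order contribution to the error of TD(λ). The chain enters our results only through the numbers $v_k=E_0\psi_k^2$.

These are easy to compute. Let $\sigma_i^2$ and $\sigma_i^{*2}$ be the variances of the two differences averaged in (6). Each $\psi_k$ is a sum of martingale differences, so

$$v_0=\sum_jd_jy(j)^2\sigma_j^2,\qquad v_k=\sum_{i,j}d_i\sigma_i^{*2}\,[Q^{k-1}]_{ij}\,\sigma_j^2\quad(k\ge1).\tag{9}$$

In particular, $\sum_kv_k<\infty$.

## 3. Examples in which an intermediate λ is best

### 3.1 A two-move example

We begin with an informal calculation, modeled on Sutton's game-playing example. A fraction $p$ of games start in a rare position, and the rest start in a common one. Both lead to the same middle position. The game is then won or lost, and the outcome has variance $\sigma^2$. For the rare position, TD(λ) predicts

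$$\lambda\,(\text{mean outcome of the games that started there})+(1-\lambda)\,(\text{mean outcome of all games}).$$

Here $v_0=\sigma^2$ and $v_1=\sigma^2(1-p)/p$. The variance of the prediction is about $(v_0+\lambda^2v_1)/n$.

Now suppose that the middle position hides something, so that games from the rare position do better than average by a small amount $\Delta$. The prediction then has bias of size $(1-\lambda)\Delta$. The leak is the information between the starting position and the outcome, which is about $\Delta^2/(2v_1)$. Writing $r=2nJ$, the scaled error is about

$$v_0+v_1\big(\lambda^2+r(1-\lambda)^2\big).$$

This is least at $\lambda=r/(1+r)$, whatever $p$ and $\sigma$ may be. Section 4 shows that the same choice serves for every chain.

### 3.2 A corridor example

The gain from an intermediate λ can be arbitrarily large. Let $r\ge2$ be an integer. There are $r+1$ equally likely starting states, and we want the prediction for one of them. All lead to a common state. From there a fair coin selects one of two corridors, each consisting of $r^2-1$ states visited in order. At the end, a second fair coin selects the terminal state. The outcome is $\pm1\pm\sqrt r$, with the signs given by the two coins.

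The only nonzero differences are $\delta_2=\pm1$, $\delta_{r^2+1}=\pm\sqrt r$, and $\beta_2$, which has variance $r$. Hence

$$v_0=r+1,\qquad v_1=r,\qquad v_{r^2}=r^2,$$

and all other $v_k$ vanish. Theorems 2 and 3 below give these worst-case errors:

| Procedure | $W_r$ |
|---|---|
| TD(0) | $(r+1)^2$ |
| Widrow-Hoff | $(r+1)^2$ |
| Any fixed weighted average of these two | at least $r(r+1)/2$ |
| TD(λ) with $\lambda=r/(1+r)$ | at most $15r/4$ |

A dependence between the start and the first coin must leak past only one state, so it can be strong. A dependence between the start and the second coin must leak past $r^2$ states, so it must be weak. A good learner should pool its data on the second coin but not on the first. TD(λ) does approximately this, and neither extreme can.

## 4. Theory of TD(λ) on nearly Markov processes

We first decompose departures from the Markov property by their order. We then compute the error of TD(λ) and compare it with that of all other procedures. Three standard tools are stated in the Appendix as Theorems A.1–A.3. Throughout, $C$ denotes constants that do not depend on $n$, on λ, or on time indices.

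One convergence fact is used repeatedly. Suppose that $F_n\to F$ pointwise and $|F_n|\le Cm^p$. Then, along any $r$-family, $E_nF_n\to E_0F$. For functions of marked sequences, both $\int F_n\,d\nu_n$ and $\int F_n\,d\tilde\nu_n$ tend to $\int F\,d\nu_0$.

Indeed, there are finitely many sequences of each length, the measures converge pointwise, and the moment bounds control the long sequences. The moment bounds hold under $\tilde\nu_n$ as well, because the lengths of the past and of the future each have the same distribution there as under $\nu_n$.

### 4.1 Memory effects and their leak

An *effect of order $k\ge0$* is a function of the form

$$g(\omega)=\sum_{t=k}^mF(q_{t-k},\dots,q_{t+1}),$$

where, for all values of the omitted arguments,

$$\sum_jp_{ij}F(\dots,i,j)=0\qquad\text{and, if }k\ge1,\qquad\sum_jp^*_{ij}F(j,i,\dots)=0 .$$

Effects of order $k$ have mean zero under $P_0$ and form a finite-dimensional subspace $H_k$ of $L^2(P_0)$. By (6), $\psi_k\in H_k$. Effects of order 0 correspond to changes in the starting and transition probabilities. Those of order $k$ correspond to a dependence of the next state on the state $k$ steps before the present.

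Term $t$ of the sum has $k$ *interior* positions, namely $t-k+1,\dots,t$. Let $\Gamma_g(\omega,u)$ be the sum of those terms for which $u$ is an interior position. This function is bounded, and it is zero when $k=0$.

Every remaining term lies wholly on one side of the mark. Therefore $g-\Gamma_g$ is *separable*, meaning that it is a function of past and present plus a function of present and future.

**Lemma 1** *The spaces $H_k$ are mutually orthogonal. For $g\in H_k$ and $g'\in H_l$,*

$$\int\Gamma_g\Gamma_{g'}\,d\nu_0=k\,E_0[gg'].\tag{10}$$

PROOF: Under $\nu_0$, each term of $\Gamma_g$ has mean zero given past and present. To see this, use (5) and average over the term's last argument. Averaging over its first argument shows that it also has mean zero given present and future. Thus $\Gamma_g$ is orthogonal to the separable function $g'-\Gamma_{g'}$.

Each term has $k$ interior positions, so $\sum_u\Gamma_g(\omega,u)=kg(\omega)$. Hence

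$$\int\Gamma_g\Gamma_{g'}\,d\nu_0=\int\Gamma_g\,g'\,d\nu_0=k\,E_0[gg'].$$

By symmetry the same integral equals $l\,E_0[gg']$. If $k\ne l$, this forces $E_0[gg']=0$. ∎

Given $g=g_0+\dots+g_K$ with $g_k\in H_k$, define a process by

$$P_n^g(\omega)\propto e^{g(\omega)/\sqrt n}P_0(\omega).$$

We have $|g|\le Cm$, and $m$ has an exponential tail under $P_0$. These processes therefore exist and have uniformly exponential tails for all large $n$. For the remaining $n$, let $P_n^g=P_0$.

**Lemma 2** *The processes $P_n^g$ satisfy conditions 1 and 2 of Section 2.2, and*

$$2nJ(P_n^g)\to\sum_kk\,E_0g_k^2,\qquad\sqrt n\big(\theta(P_n^g)-\theta(P_0)\big)\to\sum_kE_0[g_k\psi_k].$$

PROOF: Dominated convergence gives the two conditions. It also gives

$$\sqrt n\,(E_nF_n-E_0F_n)\to E_0[gF]\tag{11}$$

whenever $F_n\to F$ pointwise and $|F_n|\le Cm^p$.

Since $\sum_{t\ge u}\delta_t=z-V(q_u)$, equation (1) says that $V_n(i)-V(i)$ is the $i$th component of $E_n\sum_t\delta_te_t$, taken with $\lambda=1$, divided by $d_i(P_n^g)$. The second limit now follows from (11), Theorem 1 with $A_1=D$, and orthogonality.

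For the first limit, put $\Gamma=\sum_k\Gamma_{g_k}$ and $S=\sum_kkE_0g_k^2$. By (10), $\int\Gamma^2d\nu_0=S$.

Consider the measure $\nu'=e^{-\Gamma/\sqrt n}\nu_n$. By (5) and the separability of $g-\Gamma$, the function $\log(\tilde\nu_n/\nu')$ is separable, with parts of size $O(m)$. It therefore has the same integral under $\nu_n$ as under $\tilde\nu_n$. It follows that

$$\sum\Big(\nu_n\log\frac{\nu_n}{\nu'}-\nu_n+\nu'\Big)-J(P_n^g)=\sum\Big(\tilde\nu_n\log\frac{\tilde\nu_n}{\nu'}-\tilde\nu_n+\nu'\Big)\ge0 .$$

Because $\Gamma$ is bounded, this gives

$$J(P_n^g)\le\int\Big(\frac{\Gamma}{\sqrt n}-1+e^{-\Gamma/\sqrt n}\Big)d\nu_n=\frac{S+o(1)}{2n}.$$

In the other direction, (11) gives $\sqrt n\int\Gamma\,d\nu_n=\sqrt n\,E_n\sum_kkg_k\to S$.

Next consider $\int\Gamma\,d\tilde\nu_n$. Given the present, it is an integral against a product of two distributions. Both conditional means of $\Gamma$ vanish under $\nu_0$, so each factor may be replaced by its difference from the corresponding factor for $P_0$. Each difference is $O(n^{-1/2})$ in total variation, so the integral is $O(1/n)$.

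Theorem A.1 now yields $S^2\le S\liminf_n2nJ(P_n^g)$, which completes the proof. ∎

### 4.2 The error of TD(λ)

**Theorem 2** *For every absorbing chain $P_0$, every $c$, every $r>0$, and every distribution $\rho$ on $[0,1]$,*

$$W_r(\mathrm{TD}(\rho))=\sum_{k\ge0}\rho_k^2v_k+r\sum_{k\ge1}\frac{(1-\rho_k)^2}{k}\,v_k .\tag{12}$$

PROOF: Fix an $r$-family. Let $\delta_t^n=V_n(q_{t+1})-V_n(q_t)$ for $t\le m$, and let $\delta^n_t=0$ afterward. Let $\psi_k^n$ be (8) with $\delta^n$ in place of $\delta$. Since $V_n\to V$, these converge pointwise to $\delta_t$ and $\psi_k$.

*Step 1: the differences are nearly centered.* For $j\ge0$ and $i\in N$, put

$$\bar\beta_j(i)=\int1\{q_u=i\}\,\beta_{u-j}\,d\nu_n,\qquad\bar\delta_j(i)=\int1\{q_u=i\}\,\delta^n_{u+j}\,d\nu_n .$$

We claim that

$$\sum_j|\bar\beta_j(i)|=o(1),\qquad\sum_j|\bar\delta_j(i)|=O(n^{-1/2}).\tag{13}$$

Each $\bar\beta_j(i)$ tends to its value under $P_0$, which is zero by (5) and (6). Also $|\bar\beta_j(i)|\le C\nu_n(m>j)\le C(1+j)^{-2}$. This proves the first claim.

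For the second, telescope the differences and move the mark $j$ steps forward:

$$\sum_{l\ge j}\bar\delta_l(i)=\int1\{u>j,\ q_{u-j}=i\}\,\big(z-V_n(q_u)\big)\,d\nu_n .$$

The same integral under $\tilde\nu_n$ is zero. Its first factor depends only on past and present, and by (1) its second factor has mean zero given the present. The integrand is bounded and vanishes unless $m>j$. Theorem A.1 therefore gives

$$\Big(\sum_{l\ge j}\bar\delta_l(i)\Big)^2\le C\,J(P_n)\,(\nu_n+\tilde\nu_n)(m>j)\le\frac{C}{n(1+j)^4}.$$

Each $\bar\delta_j(i)$ is the difference of two such tail sums, so the second claim follows.

*Step 2: linearization.* Let $\hat\xi$ and $\hat A$ be the averages over the training set of $\sum_t\delta_t^ne_t$ and $\sum_te_t(x_t-x_{t+1})^T$. Equation (2) reads $\hat A(w^\lambda-V_n)=\hat\xi$. With $Z=A_\lambda^{-1}(\hat A-A_\lambda)$, this becomes

$$w^\lambda-V_n=A_\lambda^{-1}\hat\xi-Z(w^\lambda-V_n).$$

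The following estimates are uniform in λ. The averaged quantities are bounded by $Cm^2$, so the averages differ from their means by $O(n^{-1/2})$ in $L^4$. The $i$th component of $E_n\hat\xi$ is $\sum_j\lambda^j\bar\delta_j(i)$, which is $O(n^{-1/2})$ by (13). Also $E_n\hat A\to A_\lambda$, and $A_\lambda^{-1}$ is bounded by (7). Thus

$$\|\hat\xi\|_{L^4}=O(n^{-1/2}),\qquad\|Z\|_{L^4}=o(1),\qquad\Pr\{\|Z\|>1/2\}=O(n^{-2}).$$

When $\|Z\|\le1/2$, we have $\|w^\lambda-V_n\|\le2\|A_\lambda^{-1}\hat\xi\|$. On the remaining event, $w^\lambda-V_n$ is bounded. Hence $w^\lambda-V_n$ is $O(n^{-1/2})$ in $L^4$, and $Z(w^\lambda-V_n)$ is $o(n^{-1/2})$ in $L^2$.

Now apply Theorem 1 and integrate over $\rho$. Up to a remainder that is $o(n^{-1/2})$ in $L^2$, the error of TD(ρ) is the average of $n$ independent copies of $\sum_k\rho_k\psi_k^n$.

By Lemma 1, the variance of this variable tends to $\sum_k\rho_k^2v_k$. To find its mean, use Theorem 1 at $\lambda=1$ together with (1):

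$$E_n\sum_k\psi_k^n=E_n\sum_tf(q_t)\big(z-V_n(q_t)\big)=0 .$$

Subtracting this zero, we obtain

$$\mathcal E_n(\mathrm{TD}(\rho),P_n)=\sum_k\rho_k^2v_k+nB_n^2+o(1),\qquad B_n=E_n\sum_{k\ge1}(1-\rho_k)\psi_k^n .\tag{14}$$

*Step 3: the leak bounds the bias.* Spread each term of $\psi_k^n$ evenly over its $k$ interior positions. This gives $B_n=\int\Gamma^n\,d\nu_n$, where

$$\Gamma^n(\omega,u)=\sum_{j,l\ge0}\frac{1-\rho_{j+l+1}}{j+l+1}\,\beta_{u-j}\,\delta^n_{u+l},\qquad|\Gamma^n|\le Cm .$$

Under $\tilde\nu_n$, the factors $\beta_{u-j}$ and $\delta^n_{u+l}$ are independent given the present. By (13),

$$\Big|\int\Gamma^n\,d\tilde\nu_n\Big|\le\sum_i\frac1{d_i(P_n)}\sum_{j,l}|\bar\beta_j(i)|\,|\bar\delta_l(i)|=o(n^{-1/2}).$$

The pointwise limit of $\Gamma^n$ is $\Gamma=\sum_{k\ge1}k^{-1}(1-\rho_k)\Gamma_{\psi_k}$. Theorem A.1 and (10) now give

$$\limsup_n\,nB_n^2\le r\int\Gamma^2d\nu_0=r\sum_{k\ge1}\frac{(1-\rho_k)^2}{k}v_k .$$

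Together with (14), this shows that the right side of (12) is an upper bound.

*Step 4: the bound is sharp.* For $k\ge1$ we have $E_0\psi_k^n=0$. This is because, with the mark at $s$, the difference $\beta_s$ has mean zero given present and future. Along the family $P_n^g$, equation (11) therefore gives

$$\sqrt n\,B_n\to\sum_{k\ge1}(1-\rho_k)E_0[g_k\psi_k].\tag{15}$$

Let $S_K=\sum_{k=1}^K(1-\rho_k)^2v_k/k$. Take $g=0$ if $S_K=0$, and otherwise take

$$g=\sqrt{r/S_K}\ \sum_{k=1}^K\frac{1-\rho_k}{k}\,\psi_k .$$

By Lemma 2, $P_n^g$ is an $r$-family. By (15), $nB_n^2\to rS_K$. Letting $K\to\infty$ completes the proof. ∎

### 4.3 Optimality in the worst case

Formula (12) is the trade-off between variance and bias in exact form. Its $k$th term is least when $\rho_k=r/(r+k)$, and the sum of these least values is

$$R_r=\sum_{k\ge0}\frac r{r+k}\,v_k .$$

As $r$ runs from $0$ to $\infty$, this rises from the variance of TD(0) to that of Widrow-Hoff. Our main theorem says that no procedure can get much below $R_r$, and that a single λ nearly attains it.

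**Theorem 3** *For every absorbing chain $P_0$, every $c$, and every $r>0$:*

*(a) Every procedure, even one designed with knowledge of $P_0$, has $W_r\ge\frac45R_r$.*

*(b) TD(λ) with $\lambda=r/(1+r)$ has $W_r\le\frac54R_r$.*

*(c) TD(ρ) with $\rho(d\lambda)=r\lambda^{r-1}d\lambda$ has $W_r=R_r$.*

*Thus the procedures in (b) and (c) are within factors $25/16$ and $5/4$, respectively, of the best possible.*

PROOF: The distribution in (c) has moments $r/(r+k)$, so (c) follows from (12).

For (b), we compare (12) with $R_r$ term by term. The terms with $k=0$ agree. For $k\ge1$, put $x=k/r$ and $a=\lambda^k=(1+1/r)^{-k}$. The coefficient of $v_k$ in $R_r$ is $1/(1+x)$. Its coefficient in (12) is

$$a^2+\frac{(1-a)^2}{x}=\frac1{1+x}\left(1+\frac{\big(1-(1+x)a\big)^2}{x}\right).$$

Since $1+x\le(1+1/r)^k\le e^x$, the Cauchy–Schwarz inequality gives

$$0\le1-(1+x)a\le1-(1+x)e^{-x}=\int_0^xte^{-t}dt\le\Big(x\int_0^\infty t^2e^{-2t}dt\Big)^{1/2}=\frac{\sqrt x}2 .$$

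The ratio of the two coefficients is therefore at most $5/4$.

For (a), we may assume $R_r>0$. Take $K$ large enough that $R=\sum_{k\le K}\frac r{r+k}v_k$ is positive, and put

$$g=\sum_{k\le K}\frac r{r+k}\psi_k,\qquad L=\sum_{k\le K}\Big(\frac r{r+k}\Big)^2v_k,\qquad S=\sum_{k\le K}k\Big(\frac r{r+k}\Big)^2v_k .$$

Then $E_0g^2=L$ and $L+S/r=R$.

Consider the processes $P_n^{hg/\sqrt L}$ for real $h$. By Lemma 2, they form an $r$-family whenever $h^2\le\tau^2$, where $\tau^2=rL/S$. Along them, $\sqrt n(\theta-\theta(P_0))\to hR/\sqrt L$.

Theorem A.2 reduces the problem to estimating $hR/\sqrt L$ from one normal observation with mean $h$ and variance 1. Theorem A.3 then gives

$$W_r\ge\frac45\cdot\frac{R^2}L\cdot\frac{\tau^2}{1+\tau^2}=\frac45\cdot\frac{R^2}{L+S/r}=\frac45R .$$

If $S=0$, every $h$ is allowed, and the same bound follows by letting $\tau\to\infty$. Finally, let $K\to\infty$. ∎

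### 4.4 TD(λ) as Bayesian inference

In the worst case, the whole leak is aimed at the one quantity being estimated. We now consider departures from the Markov property that are scattered at random over all directions. Here the optimality is exact.

Fix $\rho$ and an integer $K$. Draw $g=g_0+\dots+g_K$ as follows. In an orthonormal basis of each $H_k$, give $g_k$ independent normal coordinates with mean zero and variance

$$\tau_k=\min\Big\{K,\ \frac{\rho_k}{1-\rho_k}\Big\},$$

where $1/0=\infty$. Different orders are independent. As $K$ grows, the prior admits longer memory and becomes diffuse on the Markov part $g_0$. The *Bayes error* of a procedure is

$$\mathcal B_\rho(\hat\theta)=\liminf_{K\to\infty}\ E_g\Big[\limsup_{n\to\infty}\mathcal E_n(\hat\theta,P_n^g)\Big].$$

**Theorem 4** *For every absorbing chain $P_0$, every $c$, and every $\rho$, all procedures satisfy $\mathcal B_\rho\ge\sum_k\rho_kv_k$. TD(ρ) attains equality.*

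PROOF: Apply Theorem A.2 to the chosen basis of $H_0\oplus\dots\oplus H_K$. In the resulting normal problem, the coordinates are independent under the posterior, and those of order $k$ have variance $\tau_k/(1+\tau_k)$. Since $\psi_k\in H_k$, the squares of their coefficients in the target sum to $v_k$.

Every procedure therefore has average error at least $\sum_{k\le K}v_k\tau_k/(1+\tau_k)$. This increases to $\sum_k\rho_kv_k$ as $K\to\infty$.

For TD(ρ), use (14) and (15). The variables $E_0[g_k\psi_k]$ are independent, with mean zero and variances $\tau_kv_k$. The average error is thus

$$\sum_k\rho_k^2v_k+\sum_{k=1}^K(1-\rho_k)^2\tau_kv_k\le\sum_k\big(\rho_k^2+\rho_k(1-\rho_k)\big)v_k=\sum_k\rho_kv_k .\qquad∎$$

The prior involves neither $c$ nor $z$. The same procedure is therefore optimal for all states and all outcome functions at once, and hence for any weighted sum of squared errors.

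Two cases are of particular interest. Ordinary TD(λ) is Bayes-optimal when effects of order $k$ have variance $\lambda^k/(1-\lambda^k)$. In this sense λ is the rate at which the world's hidden memory is expected to fade.

The average in Theorem 3(c) is Bayes-optimal when the variances are $r/k$. By Lemma 2, this prior is the local form of a density proportional to $e^{-\kappa J(P)}$, with $\kappa=n/r$. The term-by-term comparison in Theorem 3(b) applies here as well. It shows that the single value $\lambda=n/(n+\kappa)$ comes within $5/4$ of the least Bayes error for this prior.

## 5. Generalizations and limits

### 5.1 Discounted cumulative outcomes

Suppose that each transition carries a cost $\ell(q_t,q_{t+1})$. Let $V_P(i)$ be the mean discounted cost following a visit to $i$, with discount rate $\gamma<1$ and with terminal predictions zero. The traces now decay at rate $\gamma\lambda$. Set $G=(I-\gamma Q)^{-1}$ and

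$$\delta_t=\ell(q_t,q_{t+1})+\gamma V(q_{t+1})-V(q_t),\qquad\beta_s=f(q_s)+\gamma y(q_{s-1})-y(q_s).$$

Both differences are again centered. We have $A_\lambda=D(I-\gamma\lambda Q)^{-1}(I-\gamma Q)$, so (7) is unchanged. Theorem 1 holds after multiplying $\psi_k$ by $\gamma^{k-1}$ for $k\ge1$. The same factor is carried into $\Gamma^n$ in Step 3.

In Step 1, the tail sums become $\sum_{l\ge j}\gamma^{l-j}\bar\delta_l(i)$, and $z$ becomes the discounted cost following the mark. Predictions and discounted costs remain bounded. With these substitutions, and with $v_k=E_0\psi_k^2$ as before, the proofs of Theorems 2–4 apply.

### 5.2 Non-exponential traces

Sutton chose exponential weighting because it can be computed incrementally, and he allowed that other weightings might suit particular applications. There is also a statistical reason for his choice. Consider traces $e_t=\sum_{s\le t}a_{t-s}x_s$, with $a_0=1$ and $0\le a_1\le1$.

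**Theorem 5** *Unless $a_k=a_1^k$ for every $k$, there is a chain on which these traces have strictly greater $W_r$ than every TD(λ), for every $r$.*

PROOF: Put $\lambda=a_1$, and let $k\ge2$ be the least index with $a_k\ne\lambda^k$. Every sequence starts at a state $A$ and goes to a state $B$. With probability $1/2$ it goes directly, and otherwise it passes through $k-1$ further states. From $B$ it terminates with $z=\pm1$, equally likely. The target is the prediction at $A$.

Here $y=1$ on $N$, and $\beta_s=0$ on every possible sequence. So $\psi_0=z$ and the other $\psi_k$ vanish. By Theorem 2, every member of the TD(λ) family has $W_r=1$.

For the new traces, equations (2) agree with those of TD(λ) except in row $A$. That is also the only row containing $w(A)$. Row $B$ gives $w(B)=\bar z$, the mean outcome. Hence

$$w(A)=w^\lambda(A)+\frac{a_k-\lambda^k}{n}\sum_{\text{long sequences}}(z-\bar z).$$

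Under $P_0$ itself, $\sqrt n\,w(A)$ is therefore asymptotically normal with mean zero and variance $1+(a_k-\lambda^k)^2/4$. By Fatou's lemma, $W_r$ is at least this large. ∎

### 5.3 An unknown leak

Theorem 3 needs a bound on the leak, although a rough one will do. Suppose that λ is set using $r$ when the correct value is $r'$. By (12), $W_{r'}\le\max\{1,r'/r\}W_r$. Also $R_r\le\max\{1,r/r'\}R_{r'}$. The guarantee therefore weakens by at most the factor $\max\{r/r',r'/r\}$.

One might hope to remove the parameter by choosing it from the data. No procedure can do so and keep a universal constant. The argument is an instance of the constrained-risk method of Brown and Low (1996).

**Theorem 6** *For every $M>1$ there is a chain with three nonterminal states with the following property. If a single procedure satisfies $W_r\le\Lambda R_r$ for all $r>0$, then $\Lambda\ge\frac16\log M$.*

PROOF: Use the chain of Section 3.1 with $\sigma^2=1$ and $p=1/(M+1)$. Then $v_0=1$, $v_1=M$, and $R_r=1+Mr/(r+1)$.

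Apply Theorem A.2 to the single effect $\psi_1/\sqrt M$. It gives an estimator $U$ of $h\sqrt M$ from a normal observation with mean $h$ and variance 1. Write $\mathbb E_h$ for expectation in this problem.

The value $h=0$ gives an $r$-family for every $r>0$, so $\mathbb E_0U^2\le\Lambda$. The value $h=\sqrt{\log M}$ gives an $h^2$-family, so $\mathbb E_h(U-h\sqrt M)^2\le2\Lambda M$. By the Cauchy–Schwarz inequality,

$$\mathbb E_hU\le\big(e^{h^2}\,\mathbb E_0U^2\big)^{1/2}\le\sqrt{\Lambda M}.$$

Thus $h\sqrt M\le(1+\sqrt2)\sqrt{\Lambda M}$, and so $\log M\le6\Lambda$. ∎

## 6. Related research

### 6.1 Comparisons on Markov processes

Sutton (1988) proved the maximum-likelihood property of TD(0), and Dayan (1992) extended his convergence theorem to general λ. Boyan (2002) studied the direct solution of (2). Grünewälder and Obermayer (2011) related TD, Monte Carlo, and maximum-likelihood estimates to the best unbiased estimate.

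Cheikhi and Russo (2023) characterized the asymptotic errors of fully trained TD(0) and first-visit Monte Carlo. Our $v_0$ is the TD(0) variance that they study. They also observed that the pooling which helps TD becomes a source of bias when the Markov property fails. Their analysis assumes $J=0$. Theorems 2 and 3 determine how much of the benefit survives when $J>0$.

### 6.2 Bias, variance, and the choice of λ

Singh, Jaakkola, and Jordan (1994) described the bias of TD(0) under partial observability. Allen et al. (2024) used disagreement between values of λ to detect it. Tsitsiklis and Van Roy (1997), Kearns and Singh (2000), and Tagorti and Scherrer (2015) proved upper bounds on error that depend on λ. Such bounds leave open whether some other procedure does much better.

The closest optimality results we know are those of Duan and Wainwright (2022). They bound the errors of multi-step methods in terms of mixing and function-class misspecification, and they prove minimax lower bounds over certain classes of Markov reward processes. Their results are non-asymptotic and allow function approximation, which ours do not. Our lower bound holds near each individual chain and for each linear target. It is matched, within an explicit constant, by a λ that does not depend on the chain.

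Konidaris, Niekum, and Thomas (2011) derived the λ-return as a maximum-likelihood estimate by treating the multi-step returns as independent, unbiased, and normal, with geometrically growing variances. They pointed out that these assumptions are unrealistic. Downey and Sanner (2010) adapted λ by Bayesian averaging of returns. In Theorem 4 the prior is placed on the process itself, and the comparison is with all procedures.

### 6.3 Backward predictions

The function $y$ is an expected eligibility trace, of the kind studied by Pitis (2018) and van Hasselt et al. (2021). The difference $\beta_s$ is an error of the reverse TD learning of Zhang, Veeriah, and Whiteson (2020). The expression for $c^TA_\lambda^{-1}e_t$ in Section 2.3 has the form of the mixture trace of van Hasselt et al. Those authors learn backward quantities in order to build new algorithms. Here the quantities appear only in the analysis of ordinary TD(λ).

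### 6.4 Estimation under small misspecification

The reduction to a normal problem is Le Cam's (see van der Vaart, 1998). The use of a hardest one-dimensional subfamily follows Donoho, Liu, and MacGibbon (1990) and Donoho (1994). Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) use similar local neighborhoods to construct estimators that tolerate a slightly wrong model.

Past–future information is known to weight dependences by their length in the theory of excess entropy (Crutchfield & Feldman, 2003). Lemma 2 is a local version of that principle for absorbing chains. The contribution here is to show that one orthogonal decomposition diagonalizes both the leak and TD(λ), and to derive optimality from this.

## 7. Conclusion

Sutton showed what the two ends of the TD(λ) family compute. We have shown what the interior is good for. When a limited amount of information bypasses the observed state, TD(λ) with odds $\lambda/(1-\lambda)=2nJ$ is asymptotically within $25/16$ of the best possible procedure. When memory effects are random and fade at the matching rate, it is asymptotically Bayes-optimal. In both cases it needs only one prediction per state and no model of the hidden memory.

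We have not proved corresponding statements for a fixed number of sequences, for a single presentation of the data, or for general function approximation. Nor do we know the best constant in Theorem 3.

## Appendix: Supporting theorems

None of these three results is new. The first is a weighted form of Pinsker's inequality, and the second is a case of Le Cam's theory of limit experiments.

**Theorem A.1** *Let $\nu$ and $\nu'$ be finite measures of equal mass on a countable set, with $J=\sum\nu\log(\nu/\nu')<\infty$. For every $F$ that is square-integrable under both,*

$$\Big(\int F\,d\nu-\int F\,d\nu'\Big)^2\le2J\int F^2\,d\big(\tfrac13\nu+\tfrac23\nu'\big).$$

PROOF: The function $(2x+4)(x\log x-x+1)-3(x-1)^2$ and its derivative vanish at $x=1$. Its second derivative is $4(\log x+1/x-1)\ge0$, so the function is nonnegative. Put $x=\nu/\nu'$, multiply by $\nu'/(x+2)$, and sum. This gives

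$$2J\ge\sum\frac{(\nu-\nu')^2}{\frac13\nu+\frac23\nu'}.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem A.2** *Let $g^1,\dots,g^d$ be finite sums of effects that are orthonormal in $L^2(P_0)$, and let $b_j=\sum_kE_0[g^j\psi_k]$. For every procedure $\hat\theta$ there is a randomized, extended-real estimator $U$, based on one observation $Y\sim\mathcal N(h,I_d)$, such that for all $h\in\mathbb R^d$,*

$$\limsup_n\ \mathcal E_n\big(\hat\theta,P_n^{\,h_1g^1+\dots+h_dg^d}\big)\ge\mathbb E_h(U-b^Th)^2 .$$

PROOF: Let $Y_n$ be $n^{-1/2}$ times the sum of $(g^1,\dots,g^d)$ over the training set, and let $U_n=\sqrt n(\hat\theta_n-\theta(P_0))$. Under $P_0$, some subsequence of $(Y_n,U_n)$ converges in distribution in $\mathbb R^d\times[-\infty,\infty]$. Call the limit $(Y,U)$. By the central limit theorem, $Y$ is standard normal.

For each $h$, the likelihood ratio of the training set relative to $P_0$ is $\exp(h^TY_n-|h|^2/2+o(1))$, with a nonrandom remainder. By Lemma 2, the scaled shift of the target tends to $b^Th$. By Fatou's lemma, the lower limit of $\mathcal E_n$ along the subsequence is at least

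$$E\big[(U-b^Th)^2e^{h^TY-|h|^2/2}\big].$$

This is the risk at $h$ of the estimator that draws $U$ from its conditional distribution given $Y$. ∎

**Theorem A.3** *Let $Y\sim\mathcal N(h,1)$ and $\tau>0$. Every estimator $U$ based on $Y$ satisfies*

$$\sup_{|h|\le\tau}\mathbb E_h(U-h)^2\ge\frac45\cdot\frac{\tau^2}{1+\tau^2}.$$

PROOF: This is the bound of $1.25$ on the Ibragimov–Hasminskii constant, due to Donoho, Liu, and MacGibbon (1990). It extends to randomized estimators by Jensen's inequality. ∎
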